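# Exactly blind, at every order: the sharp nuisance threshold for K-means

Claude

*Autonomous unpublished manuscript*

## Abstract

A representation can separate subclasses perfectly and still be clustered along an unrelated factor. Oban (2026) quantified this for two-means, two balanced Gaussian subclasses and Gaussian nuisance: once the ratio of nuisance to semantic variance, the *dose*, reaches $\pi$, the fine-label error obeys a lower bound that tends to $1/2$. We prove an exact version for every number of clusters $K$, assuming only independence and finite second moments. Let $\Delta_K$ be the smallest average loss per centre when centres are removed from the $K$-means problem for the nuisance. If a one-dimensional semantic signal has variance $v<\Delta_K$, every optimal partition is a function of the nuisance alone. The same holds for linear images of independent factors, and over that class the threshold is best possible for every nuisance law and every $K$. For arbitrary multivariate signals, $2v<\Delta_K$ suffices. With Gaussian nuisance, the universal critical dose is $\pi/2$ for two clusters and has worst-case order $K^3$ in general. In the original Gaussian model we determine all two-means optima at every dose, which proves a conjecture of Chakravarti, Balakrishnan and Wasserman.

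**Keywords** subclass discovery · k-means · principal points · nuisance variation · phase transition · randomised rounding · whitening

## 1 Introduction

An analyst who suspects hidden subtypes inside a labelled class will often cluster its features. Those features also vary with lighting, pose or acquisition site, and the clustering objective rewards explaining either kind of variation. How strong must the irrelevant variation be before the clusters say nothing about the subtypes?

Oban (2026) studied this question for a semantic coordinate $S=mZ+\varepsilon_s$, where $Z$ is a fair sign and $\varepsilon_s$ is Gaussian. The coordinate has variance $v$ and competes with independent Gaussian nuisance whose leading eigenvalue is $\lambda$. Theorem 1 of that paper bounds the squared semantic component of the optimal two-means normal by $\pi v/(2\lambda)$. For $\lambda\ge\pi v$, it bounds the fine-label error below by $1/2-\sqrt{\pi/6}\,m\sqrt v/\lambda$.

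These bounds leave room for some recovery at every finite dose. They also depend on Gaussian laws and on the optimum being a pair of half-spaces. We remove these restrictions in three steps.

**A sharp bound on what a signal can add.** For any nuisance law and any $K$, Theorem 1 gives the exact supremum of the $K$-means gain over signals of variance at most $v$ built from independent factors. The supremum is approached by giving some centres to rare subclasses, each earning $v$, and leaving the others to the nuisance. No oblique arrangement exceeds it.

**Exact blindness.** Below the resulting threshold, every optimal cluster label is independent of the fine label (Theorem 2). For Gaussian nuisance and $K=2$, this halves the required dose from $\pi$ to $\pi/2$, removes both remainder terms and allows any semantic law. For $K\ge3$, the theorem applies without knowledge of the optimal centres.

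**The complete Gaussian diagram.** In the original model, the optimum jumps from the Bayes rule to an uninformative split at $\lambda=(\pi/2)(\mathbb E|S|)^2$ (Theorem 3). Consequently whitening recovers the Bayes rule at every signal-to-noise ratio. Oban (2026) observed the jump numerically and proved the global whitening statement for $m\le\sigma_s$, where $\sigma_s^2=\operatorname{Var}\varepsilon_s$.

One constant remains undetermined. For $K\ge3$ and multivariate signals with no independent-factor representation, we locate the universal threshold only within a factor of two.

**Contributions.** Theorems 1 and 2 are the main results. Their principal tool is a rounding of soft partitions that preserves gain on average while merging a guaranteed expected number of cells. Table 1 records what is new and what is borrowed.

**Table 1.** Results and their provenance.

| Result | Statement in brief | Status |
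|---|---|---|
| Theorem 1 | sharp gain bound for every nuisance law and order | new |
| Theorem 2 | exact blindness, stability and converse | new |
| Corollary 1 | critical doses for Gaussian nuisance | new |
| Theorem 3 | all optima in the two-subclass Gaussian model | previously conjectured or observed numerically |
| Lemmas A.1–A.4 | rounding with merges | new |
| Lemma A.5 | cost of relabelling part of an optimal cell | adapted (Levrard 2018) |
| Lemma A.6 | optimal split of a symmetric normal mixture | known (Yamamoto and Shinozaki 2000); reproved |

## 2 Related work

**Principal points and subspaces.** Optimal centres of elliptical laws span leading principal subspaces (Flury 1990; Tarpey et al 1995). Related theorems cover Gaussian processes (Luschgy and Pagès 2002) and location mixtures of spherical laws (Matsuura and Kurata 2011). These results rely on distributional symmetry. We use independence instead, and obtain a numerical criterion for a given block of coordinates to be omitted.

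**Two Gaussian subclasses.** Besides Oban (2026), the closest work is Chakravarti et al (2019). For a balanced mixture with diagonal covariance, they give conditions under which two-means with symmetric centres splits the signal coordinate or a nuisance coordinate. They conjecture that the same conclusions hold without the symmetry constraint. Theorem 3 proves this. Brubaker and Vempala (2008) and Davis et al (2021) obtain recovery guarantees for affine-invariant methods under large separation.

**Discarded coordinates in quantisation.** Reverse water-filling gives no rate to weak Gaussian coordinates in the limit of long blocks (Cover and Thomas 2006). Liberty et al (2026) describe the corresponding behaviour of k-means with a fixed codebook size through an empirically calibrated cost model. Theorem 2 gives a cutoff for the exact objective and for non-Gaussian laws.

**Techniques.** Rounding two variables at a time is familiar from pipage rounding (Ageev and Sviridenko 2004), and shared random thresholds from Kleinberg and Tardos (2002). We add a reweighting of the outcomes that frees probability for a merge. The reduction to three-point laws is the extreme-point argument of Hoeffding (1955). Our bound for general signals combines the merge formula of Ward (1963) with a necessary condition for optimality close to Proposition 4 of Levrard (2018).

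## 3 Setting and the notion of blindness

Fix one coarse class and write its features in orthogonal coordinates as
$$H=(S,\eta).$$
The semantic block $S$ and the nuisance block $\eta$ are centred, finite-dimensional and square-integrable. The nuisance is independent of $(Z,S)$, where $Z$ is the fine label. Put
$$v=\lambda_{\max}(\operatorname{Cov}S),\qquad \lambda=\lambda_{\max}(\operatorname{Cov}\eta),\qquad \text{dose}=\lambda/v .$$

A *$k$-partition* is a random label $J\in\{1,\dots,k\}$, with empty cells allowed. Its *gain* on a centred vector $X$ is
$$g(X;J)=\mathbb E\|\mathbb E[X\mid J]\|^2 ,$$
and its distortion is $\mathbb E\|X\|^2-g(X;J)$. The optimal gain is
$$G_k(X)=\max_J g(X;J)=\max_{z_1,\dots,z_k}\mathbb E\max_i\big(2\langle z_i,X\rangle-\|z_i\|^2\big).\tag{1}$$
The maxima are attained for every law with a finite second moment (Graf and Luschgy 2000, Theorem 4.12). We have $G_1=0$ and $g(H;J)=g(S;J)+g(\eta;J)$, so $G_k(H)\ge G_k(\eta)$.

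We call $J$ **blind** if it is almost surely a function of $\eta$. A blind partition is independent of $Z$, however accurately $Z$ can be decoded from $S$.

We call $S$ a **factor signal** if it has the law of $A\xi$, where $A$ is a matrix and the coordinates of $\xi$ are independent, centred and of unit variance. Their laws are otherwise arbitrary. Every one-dimensional signal qualifies, whatever the number, weights and shapes of its subclasses. Gaussian vectors and independent sums of factor signals also qualify.

For $K\ge2$ set
$$\beta=\begin{cases}1&\text{if $S$ is a factor signal or }K=2,\\ 2&\text{otherwise.}\end{cases}$$

## 4 Theory

### 4.1 What an independent signal can add

For $k\ge1$ and $t\ge0$ define
$$M_k(t)=\max_{0\le j\le k-1}\big\{G_{k-j}(\eta)+jt\big\}.$$

**Theorem 1 (Sharp gain bound).** *For every nuisance law and every $K\ge2$:*

*(i) $G_K(H)\le M_K(\beta v)$.*

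*(ii) For each $t>0$, the supremum of $G_K(H)$ over factor signals with $v\le t$ equals $M_K(t)$.*

Comparing partitions along the two blocks separately cannot prove (i), because an oblique partition may beat both. For example, each of two independent standard Laplace variables has two-means gain $1$, whereas the sign of their sum gives the pair a gain of $9/8$.

The proof views a partition of $H$ from the nuisance space. There it becomes a soft partition $q_i(x)=P(J=i\mid\eta=x)$, and any semantic gain forces the functions $q_i$ to overlap. For scalar $S$, we convert this overlap into a random hard partition of $\eta$ with $N\le K$ cells. Its expected nuisance gain is at least the original one, and the semantic gain is at most $v\,\mathbb E[K-N]$. Hence
$$G_K(H)\le\mathbb E\big[G_N(\eta)+(K-N)v\big]\le M_K(v).$$
Appendix A.1 constructs the rounding, Appendix A.2 treats scalar signals, and Appendix A.3 completes the proof.

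### 4.2 The blindness threshold

For a centred vector $X$ let
$$\Delta_K(X)=\min_{1\le j\le K-1}\frac{G_K(X)-G_{K-j}(X)}{j}.\tag{2}$$
If the increments $G_k-G_{k-1}$ are non-increasing for $2\le k\le K$, this is simply the gain contributed by the $K$th centre.

**Theorem 2 (Exact blindness).** *Let $K\ge2$.*

*(i) If $\beta v<\Delta_K(\eta)$, every optimal $K$-partition of $H$ is blind and is an optimal $K$-partition of $\eta$.*

*(ii) Under the same condition, every $K$-partition $J$ whose distortion is within $\epsilon$ of the optimum satisfies*
$$g(S;J)\le\frac{\beta v}{\Delta_K(\eta)-\beta v}\,\epsilon .$$

*(iii) The conditions $\beta v<\Delta_K(\eta)$ and $\beta v<\Delta_K(H)$ are equivalent.*

*(iv) For every nuisance law and every $t>\Delta_K(\eta)$, there is a factor signal with $v=t$, determined by a finite fine label $Z$, for which no optimal $K$-partition is independent of $Z$. If $j=1$ attains the minimum defining $\Delta_K(\eta)$, the signal can be one-dimensional with two subclasses.*

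Parts (i) and (iv) identify $\Delta_K(\eta)$ as the exact universal threshold for factor signals. Part (iii) expresses the condition through the distortion curve of the observed features, which involves no fine labels.

### 4.3 Gaussian nuisance and arbitrary signals

**Corollary 1 (Critical doses).** *Let $\eta$ be Gaussian with any covariance, and let $S$ have any law.*

*(i) If $\lambda>\pi v/2$, every optimal two-means partition is blind. The constant $\pi/2$ cannot be lowered.*

*(ii) If $\lambda>(8\beta/\pi)(K-1)^3v$, every optimal $K$-partition is blind. The order $K^3$ cannot be lowered, already for rank-one nuisance.*

*(iii) If $\lambda<\Delta_K(S)$, every optimal $K$-partition is almost surely a function of $S$ and is optimal for $S$.*

Thus at every order there is a low-dose phase in which the nuisance has no effect, provided $\Delta_K(S)>0$, and a high-dose phase in which the signal has none.

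For rank-one nuisance, the thresholds can be read from the standard normal distortions of Max (1960). These are approximately $1$, $0.3634$, $0.1902$, $0.1175$ and $0.0799$ for one to five centres. The critical doses for $K=2,3,4,5$ are therefore approximately $1.57$, $5.77$, $13.8$ and $26.6$. The increments decrease, so these thresholds are sharp even for one-dimensional signals with two subclasses.

### 4.4 The two-subclass Gaussian model

Theorem 2 gives a worst-case threshold over signals. For the signal of Oban (2026), the transition can be located exactly. Below, $\Phi$ and $\varphi$ denote the standard normal distribution function and density.

**Theorem 3 (Complete phase diagram).** *Let $S=mZ+\varepsilon_s$, with $Z$ uniform on $\{-1,1\}$ and $\varepsilon_s\sim\mathcal N(0,\sigma_s^2)$ independent of $Z$. Let $\eta\sim\mathcal N(0,\Sigma_n)$, and assume $m,\sigma_s,\lambda>0$. Put $\lambda^*=(\pi/2)(\mathbb E|S|)^2$. Then $v<\lambda^*<\pi v/2$ and*
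$$G_2(H)=\frac2\pi\max\{\lambda,\lambda^*\}.$$
*Up to null sets and relabelling, the optimal two-means partitions are as follows.*

*(i) For $\lambda<\lambda^*$, the only one is $\operatorname{sign}(S)$. It has the Bayes error $\Phi(-m/\sigma_s)$.*

*(ii) For $\lambda>\lambda^*$, they are the partitions $\operatorname{sign}(w^\top\eta)$ with $w$ a leading eigenvector of $\Sigma_n$. Each has error exactly $1/2$.*

*(iii) For $\lambda=\lambda^*$, they are those listed in (i) and (ii).*

Every optimum has centres symmetric about the origin. Imposing that symmetry therefore leaves the optimisers unchanged, which proves the conjecture of Chakravarti et al (2019).

If $\Sigma_n$ is non-singular, whitening gives another instance of the same model, with the same $m/\sigma_s$ and with $\lambda=v=1<\lambda^*$. By (i), whitened two-means returns the Bayes rule for every $m/\sigma_s$.

## 5 Discussion

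**Reading the distortion curve.** By Theorem 2(iii), an independent block of features can influence an optimal clustering only if its leading variance is at least $\Delta_K(H)/\beta$. A large gain from the last centre is often taken as evidence for a good clustering. When the increments decrease, it also sets a variance level below which independent subclass structure is entirely ignored.

**Scope.** The results concern population optima and near-optima, and they require the nuisance to be independent of the signal. They do not describe arbitrary local optima of Lloyd's algorithm. A particular signal may be ignored at a smaller dose than the universal one, as Theorem 3 shows.

**Open questions.** We do not know whether $\beta=1$ is valid for all multivariate signals when $K\ge3$. We also do not know whether restricting to one-dimensional signals raises the threshold when the minimum in (2) is attained only at $j\ge2$.

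## 6 Conclusion

Independent nuisance can make optimal clustering exactly uninformative at a finite dose, at any order and without Gaussian assumptions. For factor signals, which include all one-dimensional signals, the sharp universal threshold is the slope $\Delta_K$ of the nuisance gain curve. The same slope determines the threshold for all other signals within a factor of two.

## Appendix A. Proofs

### A.1 Rounding with merges

Let $\mu$ be a probability measure with full support on a finite set $\Omega$, and write $\mu(f)=\int f\,d\mu$. A *list* $\mathbf q=(q_1,\dots,q_n)$ consists of non-negative functions on $\Omega$. Its *length* is $n$, counting zero functions, and its *sum* is $\sum_iq_i$. It is *hard* if its members have disjoint supports. For $f:\Omega\to\mathbb R$ put
$$W_f(\mathbf q)=\sum_i\frac{\mu(fq_i)^2}{\mu(q_i)},\qquad 0/0:=0 .$$

All random lists below take finitely many values. A random list $\mathbf Q$ *dominates* $\mathbf q$ if
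$$W_f(\mathbf q)\le\mathbb E\,W_f(\mathbf Q)\quad\text{for every }f .$$
Domination is preserved when the same functions are appended to both lists, and when each outcome of $\mathbf Q$ is replaced by a random list dominating it.

The function $(y,p)\mapsto y^2/p$ is convex, so a random list of fixed length dominates its mean. In particular, every list is dominated by a random hard list of the same length and sum. To construct one, at each point where the sum is positive give the whole sum to member $i$ with probability proportional to $q_i$. We call this *plain rounding*.

**Lemma A.1 (Two members).** *Let $p_i=\mu(q_i)>0$ for $i=1,2$. Let $(Q_1,Q_2)$ be a random list with mean $(q_1,q_2)$ and sum $q_1+q_2$. Put $h_i=\mu(Q_i)$ and $\tau=\operatorname{Var}(h_2)/(p_1p_2)$. Then $\tau+\mathbb E[h_1h_2]/(p_1p_2)=1$, and for every $f$,*
$$W_f(q_1,q_2)\le\tau\,W_f(q_1+q_2)+\mathbb E\Big[\frac{h_1h_2}{p_1p_2}\,W_f(Q_1,Q_2)\Big].$$

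*Proof.* The total $h_1+h_2=p_1+p_2=:p$ is constant, so $\mathbb E[h_1h_2]=p_1p_2-\operatorname{Var}(h_2)$. This is the first claim.

Put $b=\mu(f(q_1+q_2))$ and $Y=\mu(fQ_1)-h_1b/p$. Expanding the squares gives
$$h_1h_2\big[W_f(Q_1,Q_2)-b^2/p\big]=pY^2 ,$$
where both sides vanish if $h_1h_2=0$. The same expansion for $(q_1,q_2)$ gives
$$p_1p_2\big[W_f(q_1,q_2)-b^2/p\big]=p(\mathbb EY)^2 .$$
Now use $(\mathbb EY)^2\le\mathbb EY^2$, the first claim and $b^2/p=W_f(q_1+q_2)$. ■

The lemma defines a dominating random list. With probability $\tau$, the two members are merged. Each outcome of $(Q_1,Q_2)$ is used with its original probability multiplied by $h_1h_2/(p_1p_2)$.

**Lemma A.2 (Adding one member).** *Let $(b_1,\dots,b_n)$ be hard, and let $q\ge0$ have $\mu(q)>0$. On the support of $b_l$ put $r=q/(b_l+q)$. With $U$ uniform on $(0,1)$, define*
$$B_l=\{x:b_l(x)>0,\ U>1-r(x)\},\qquad V_l=\operatorname{Var}\,\mu\big((b_l+q)\mathbf 1_{B_l}\big).$$
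*Then $(b_1,\dots,b_n,q)$ is dominated by a random hard list with the same sum and with length $n$ or $n+1$, such that*
$$P(\text{length}=n)\ge\frac1{\mu(q)}\sum_{l=1}^n\frac{V_l}{\mu(b_l)} .$$

*Proof.* Say that $b_l$ overlaps $q$ if $b_lq\not\equiv0$. Without overlap, $V_l=0$. We use induction on the number of overlapping members. If there are none, the list is already hard and the bound is zero.

Otherwise suppose that $b_1$ overlaps $q$. Put
$$b_1'=(b_1+q)\mathbf 1_{\{b_1>0\}\setminus B_1},\qquad q'=b_1+q-b_1' .$$
The pair $(b_1',q')$ has disjoint supports, mean $(b_1,q)$ and sum $b_1+q$. Also $\operatorname{Var}\mu(q')=V_1$. The list $(b_1',b_2,\dots,b_n)$ is hard. On the supports of $b_2,\dots,b_n$ we have $q'=q$, so $C=\sum_{l\ge2}V_l/\mu(b_l)$ is unchanged.

Apply Lemma A.1 to this pair. After a merge, finish by plain rounding, which gives length $n$. For any other outcome of positive weight, $\mu(q')>0$, and we apply the induction hypothesis to $(b_1',b_2,\dots,b_n,q')$.

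If $C=0$, the merge alone gives the required probability. If $C>0$, another member overlaps $q$, so $\mu(q')>0$ in every outcome. The probability of length $n$ is then at least
$$\frac{V_1}{\mu(b_1)\mu(q)}+\mathbb E\Big[\frac{\mu(b_1')\mu(q')}{\mu(b_1)\mu(q)}\cdot\frac{C}{\mu(q')}\Big]=\frac{V_1}{\mu(b_1)\mu(q)}+\frac{C}{\mu(q)} .\qquad■$$

Now fix a centred real random variable $S$ with variance $v>0$ and quantile function $F^{-1}$. Define
$$L(r)=\int_{1-r}^1F^{-1}(t)\,dt .$$
Then $L(0)=L(1)=0$, and $\mathbb E[S\mathbf 1_{\{S>s\}}]=L(P(S>s))$ for every $s$. For a list $(q_1,\dots,q_K)$ and $j\ge2$ put
$$u_j=q_1+\dots+q_j,\qquad \ell_j=\frac{u_j}{u_{j-1}}\,L\Big(\frac{q_j}{u_j}\Big),\tag{3}$$
where $u_1=q_1$ and $\ell_j=0$ at points with $u_{j-1}=0$.

**Lemma A.3 (Expected number of merges).** *Suppose that $p_i=\mu(q_i)>0$ for all $i$. Then $(q_1,\dots,q_K)$ is dominated by a random hard list with the same sum, whose length $N\in\{1,\dots,K\}$ satisfies*
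$$v\,\mathbb E[K-N]\ge\sum_{i<j}\frac{\mu(q_i\ell_j)^2}{p_ip_j}.$$

*Proof.* We construct random hard lists $\mathbf Q_j$ with sum $u_j$ that dominate $(q_1,\dots,q_j)$. Start with $\mathbf Q_1=(q_1)$. Given $\mathbf Q_{j-1}=\mathbf b$, obtain $\mathbf Q_j$ by applying Lemma A.2 to $(\mathbf b,q_j)$.

On the support of $b_l$ we have $b_l=u_{j-1}$ and $r=q_j/u_j$. Therefore
$$\mathbb E\Big[F^{-1}(U)\,\mu\big(u_j\mathbf 1_{B_l}\big)\Big]=\mu\big(u_jL(r)\mathbf 1_{\{b_l>0\}}\big)=\mu(\ell_jb_l).$$
The variable $F^{-1}(U)$ is centred with variance $v$, so Cauchy–Schwarz gives $\mu(\ell_jb_l)^2\le vV_l$. Given $\mathbf b$, step $j$ thus leaves the length unchanged with probability at least $W_{\ell_j}(\mathbf b)/(vp_j)$.

Average over $\mathbf b$ and use domination with the fixed function $f=\ell_j$. The unconditional probability is at least
$$\frac{W_{\ell_j}(q_1,\dots,q_{j-1})}{vp_j}=\frac1v\sum_{i<j}\frac{\mu(q_i\ell_j)^2}{p_ip_j},$$
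where the sum is over $i$. Since $K-N$ counts the steps that leave the length unchanged, summing over $j$ proves the lemma. ■

### A.2 Theorem 1 for one-dimensional signals

**Lemma A.4 (Orientation).** *Let a centred $S$ take values $s_1<s_2<s_3$ with positive probabilities $\pi_1,\pi_2,\pi_3$. Put $\alpha=\pi_1+\pi_2$ and $\alpha'=\pi_2+\pi_3$. After replacing $S$ by $-S$ if necessary,*
$$\alpha L(\pi_2/\alpha)+\frac{\pi_1}{\alpha}L(\pi_3)\ge L(\alpha').\tag{4}$$

*Proof.* Let $d_1=s_2-s_1$ and $d_2=s_3-s_2$. Reflection exchanges $(d_1,\alpha)$ with $(d_2,\alpha')$, so we may assume $d_1/\alpha\le d_2/\alpha'$. Since $S$ is centred,
$$L(r)=d_1\big(\min\{r,\alpha'\}-r\alpha'\big)+d_2\big(\min\{r,\pi_3\}-r\pi_3\big).$$
Using $\alpha\alpha'=\pi_2+\pi_1\pi_3\ge\pi_2$, we obtain
$$\begin{aligned}\alpha L(\pi_2/\alpha)&=d_1\pi_1\pi_2+d_2\min\{\alpha\pi_2,\pi_1\pi_3\},\\ L(\pi_3)&=d_1\pi_1\pi_3+d_2\alpha\pi_3,\\ L(\alpha')&=d_1\pi_1\alpha'+d_2\pi_1\pi_3 .\end{aligned}$$
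The left side of (4) minus the right side is therefore
$$d_2\min\{\alpha\pi_2,\pi_1\pi_3\}-\frac{d_1\pi_1\pi_2\pi_3}{\alpha}.$$
This is non-negative, because $\pi_1\le\alpha$ and
$$\frac{d_1\pi_1\pi_2\pi_3}{\alpha}\le\frac{d_2\pi_1\pi_2\pi_3}{\alpha'}\le d_2\min\{\pi_1\pi_2,\pi_1\pi_3\}.\qquad■$$

We now prove $G_K(H)\le M_K(v)$ for real $S$. The case $v=0$ is immediate.

*Step 1 (finite supports).* The map $X\mapsto\sqrt{G_k(X)}$ is a supremum of the seminorms $\|\mathbb E[X\mid J]\|_{L^2}$, so it is 1-Lipschitz in $L^2$. Replace $S$ and $\eta$ by their conditional expectations on increasingly fine finite partitions of their respective spaces. This preserves centring and independence, does not increase $v$, and gives convergence in $L^2$. We may therefore assume that both supports are finite. Let $\mu$ be the law of $\eta$ and $\Omega$ its support.

*Step 2 (three atoms).* Fix optimal centres for $H$. The expectation in (1) is linear in the probability vector of $S$. Maximise it over probability vectors on the same support with mean zero and variance $v$. This polytope is defined by non-negativity and three equations, so some maximiser has at most three atoms. Replacing $S$ by this law does not decrease $G_K(H)$.

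Reflection of $S$ does not change $G_K(H)$. If there are three atoms, we may therefore also assume (4).

*Step 3 (a pointwise inequality).* Choose optimal centres $(a_i,c_i)$ for the reduced problem, ordered so that $a_1\le\dots\le a_K$. Let $T(s,x)$ be the smallest index of a centre nearest to $(s,x)$. For $i<j$, the squared distance to centre $i$ minus that to centre $j$ is non-decreasing in $s$. Hence $T(s,x)$ is non-decreasing in $s$.

Put $J=T(S,\eta)$, $q_i(x)=P(T(S,x)=i)$ and $p_i=\mu(q_i)$. We may delete unused labels, since $M_k(v)$ is non-decreasing in $k$. Thus all $p_i>0$. With $\ell_j$ as in (3), we claim that for each $x\in\Omega$,
$$\mathbb E\big[S\,a_{T(S,x)}\big]\le\sum_{i<j}(a_j-a_i)\,q_i(x)\,\ell_j(x).\tag{5}$$

If $T(S,x)$ takes one value, both sides vanish. If it takes two values $i<j$, both sides equal $(a_j-a_i)L(q_j(x))$.

If it takes three values $i<j<k$, monotonicity shows that their probabilities are $\pi_1,\pi_2,\pi_3$. The left side is
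$$(a_j-a_i)L(\alpha')+(a_k-a_j)L(\pi_3).$$
Here $q_i\ell_j=\alpha L(\pi_2/\alpha)$ and $\ell_k=L(\pi_3)/\alpha$, so the right side is
$$(a_j-a_i)\Big[\alpha L(\pi_2/\alpha)+\frac{\pi_1}{\alpha}L(\pi_3)\Big]+(a_k-a_j)L(\pi_3).$$
Thus (5) follows from (4).

*Step 4 (rounding).* By (1),
$$G_K(H)=\mathbb E\big[2a_JS-a_J^2\big]+\mathbb E\big[2\langle c_J,\eta\rangle-\|c_J\|^2\big].$$
Apply Lemma A.3 to $(q_1,\dots,q_K)$ and put $w_{ij}=\mu(q_i\ell_j)$. We have $\sum_ip_ia_i^2\ge\sum_{i<j}p_ip_j(a_j-a_i)^2$. Together with (5), this bounds the first term by
$$\sum_{i<j}\big[2(a_j-a_i)w_{ij}-p_ip_j(a_j-a_i)^2\big]\le\sum_{i<j}\frac{w_{ij}^2}{p_ip_j}\le v\,\mathbb E[K-N].$$

Maximising over the $c_i$ bounds the second term by $\sum_i\|\mu(xq_i)\|^2/p_i$. This is the sum of $W_f(\mathbf q)$ over the coordinate functions $f$. A hard list with sum $1$ and length $N$ is an $N$-partition of $\Omega$, so domination bounds this sum by $\mathbb E\,G_N(\eta)$. Altogether,
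$$G_K(H)\le\mathbb E\big[G_N(\eta)+(K-N)v\big]\le M_K(v).\qquad■$$

### A.3 The remaining cases of Theorem 1

*Factor signals.* Gains depend only on laws, so take $S=A\xi$ with $\xi$ independent of $\eta$. Since $\|A\|_{\rm op}^2=v$, every partition satisfies $g(A\xi;J)\le g(\sqrt v\,\xi;J)$. It therefore suffices to treat $(\sqrt v\,\xi,\eta)$.

Let $X_0=\eta$ and $X_l=(\sqrt v\,\xi_l,X_{l-1})$. We have $G_k(X_0)\le M_k(v)$ for all $k$. If the same holds for $X_{l-1}$, then Appendix A.2 with nuisance $X_{l-1}$ gives
$$G_k(X_l)\le\max_{0\le j<k}\{M_{k-j}(v)+jv\}=M_k(v).$$
Induction proves the claim.

*Two clusters.* Let $J$ be an optimal 2-partition. The centred vector $\mathbb E[S\mid J]$ takes at most two values, so they lie on a line $\mathbb Rw$ with $\|w\|=1$. Hence $g(S;J)=g(w^\top S;J)$, and $G_2(H)\le G_2((w^\top S,\eta))\le M_2(v)$.

The remaining case uses the following lemma.

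**Lemma A.5 (Cost of relabelling).** *Suppose that $\gamma=G_K(H)-G_{K-1}(H)>0$. Let $J$ be optimal, with cell probabilities $p_i$ and cell means $z_i$. Then all $p_i>0$, and for $j\ne i$ and every event $A\subseteq\{J=i\}$,*
$$\mathbb E\big[(\|H-z_j\|^2-\|H-z_i\|^2)\mathbf 1_A\big]\ge\gamma\,\frac{P(A)^2}{p_ip_j}.$$
*Moreover, $z_J$ is almost surely the unique centre nearest to $H$.*

*Proof.* An empty cell would force $\gamma=0$. Merging cells $i$ and $j$ loses gain $p_ip_j\|z_i-z_j\|^2/(p_i+p_j)$, which must be at least $\gamma$.

Let $R$ be the expectation in the statement and $\delta=P(A)$. Move $A$ to cell $j$, and translate both $z_i$ and $z_j$ by a vector $y$. The mean squared distance to the assigned centre changes by
$$R-2\delta\langle y,z_i-z_j\rangle+(p_i+p_j)\|y\|^2 .$$
By optimality this is non-negative for every $y$. Minimising over $y$ gives
$$R\ge\frac{\delta^2\|z_i-z_j\|^2}{p_i+p_j}\ge\frac{\gamma\delta^2}{p_ip_j}.$$
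For the last claim, take $A=\{J=i,\ \|H-z_j\|\le\|H-z_i\|\}$. Then $R\le0$, so $\delta=0$. ■

*Arbitrary signals.* Suppose that $\gamma=G_K(H)-G_{K-1}(H)>2v$. Let $J$ be optimal with cell means $z_i=(a_i,c_i)$, and put $g=g(S;J)=\mathbb E\langle S,a_J\rangle$. By Lemma A.5, $J=T(S,\eta)$ almost surely, where $T$ is the nearest-centre map with ties broken by index.

Let $S'$ be a copy of $S$ independent of $H$. Put $J'=T(S',\eta)$ and
$$\delta_{ij}(s)=P\big(J=i,\ T(s,\eta)=j\big).$$
The pairs $(\eta,J)$ and $(\eta,J')$ have the same law, and $S$ is independent of $J'$. This gives the equality in
$$2g=\mathbb E\|H-z_{J'}\|^2-\mathbb E\|H-z_J\|^2\ge\gamma\,\mathbb E\sum_{i\ne j}\frac{\delta_{ij}(S')^2}{p_ip_j}.\tag{6}$$
For the inequality, apply Lemma A.5 to the events defining $\delta_{ij}(s)$ and integrate over $s$.

Since $S'$ is independent of $J$, we also have
$$g=\mathbb E\langle S',a_{J'}-a_J\rangle=\mathbb E\sum_{i<j}\big(\delta_{ij}(S')-\delta_{ji}(S')\big)\langle S',a_j-a_i\rangle .$$
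Now $(\delta_{ij}-\delta_{ji})^2\le\delta_{ij}^2+\delta_{ji}^2$, and $\sum_ip_ia_i=0$ gives
$$\sum_{i<j}p_ip_j\,\mathbb E\langle S',a_j-a_i\rangle^2\le v\sum_{i<j}p_ip_j\|a_j-a_i\|^2=vg .$$
Cauchy–Schwarz and (6) yield $g^2\le(2g/\gamma)\,vg$. As $\gamma>2v$, this forces $g=0$, and hence $G_K(H)\le G_K(\eta)$.

Whatever the value of $\gamma$, we conclude that
$$G_K(H)\le\max\{G_K(\eta),\ G_{K-1}(H)+2v\}.$$
Induction from $G_1=0$ gives $G_K(H)\le M_K(2v)$. This completes (i).

*Sharpness.* Fix $t>0$, $1\le j\le K-1$ and a small $\epsilon>0$. Let $Z=(Z_1,\dots,Z_j)$ have independent Bernoulli($\epsilon$) coordinates, independent of $\eta$, and put
$$S_l=\sqrt t\,\frac{Z_l-\epsilon}{\sqrt{\epsilon(1-\epsilon)}} .$$
This is a factor signal with $v=t$.

For each $l$, give one cell to the event that only $Z_l$ equals $1$. This event has probability $\epsilon(1-\epsilon)^{j-1}$, and $S_l=\sqrt{t(1-\epsilon)/\epsilon}$ on it. The remaining event is independent of $\eta$ and has probability at least $1-j\epsilon$. Divide it by an optimal $(K-j)$-partition of $\eta$. Then
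$$G_K(H)\ge jt(1-\epsilon)^j+(1-j\epsilon)\,G_{K-j}(\eta).\tag{7}$$
Let $\epsilon\to0$ and maximise over $j$. The term $j=0$ is covered by $G_K(H)\ge G_K(\eta)$. Together with (i), this proves (ii). ■

### A.4 Theorem 2

Write $\Delta=\Delta_K(\eta)$. By (2), $M_K(\Delta)=G_K(\eta)$. Theorem 1(i) holds with the same $\beta$ at all orders up to $K$.

*(ii)* The claim is trivial if $v=0$. Otherwise apply Theorem 1 to the rescaled signal $\sqrt{\Delta/(\beta v)}\,S$. For the given partition,
$$g(\eta;J)+\frac{\Delta}{\beta v}\,g(S;J)\le M_K(\Delta)=G_K(\eta)\le G_K(H)\le g(\eta;J)+g(S;J)+\epsilon .$$
Rearranging proves (ii).

*(iii)* Suppose that $\beta v<\Delta$. For $1\le j<K$, Theorem 1 gives
$$G_{K-j}(H)+j\beta v\le\max_{j\le l<K}\{G_{K-l}(\eta)+l\beta v\}<G_K(\eta)\le G_K(H).$$
Thus $\beta v<\Delta_K(H)$.

Conversely, suppose that $\beta v<\Delta_K(H)$. For $1\le j<K$,
$$G_{K-j}(\eta)+j\beta v\le G_{K-j}(H)+j\beta v<G_K(H)\le M_K(\beta v).$$
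The maximum defining $M_K(\beta v)$ is therefore attained only at $j=0$, which says that $\beta v<\Delta$.

*(i)* Let $J$ be optimal. Part (ii) gives $g(S;J)=0$, so the cell means have the form $(0,c_i)$. Also $g(\eta;J)=G_K(H)\ge G_K(\eta)$, so $J$ is optimal for $\eta$. By (iii), $G_K(H)>G_{K-1}(H)$. Lemma A.5 then shows that $J$ is almost surely the unique minimiser of $\|\eta-c_i\|$. It is therefore blind.

*(iv)* Choose $j$ attaining the minimum in (2) for $\eta$. Then $G_{K-j}(\eta)+jt>G_K(\eta)$, so (7) gives $G_K(H)>G_K(\eta)$ for small $\epsilon$. Every optimal $J$ has $g(S;J)\ge G_K(H)-G_K(\eta)>0$. Since $S$ is a centred function of $Z$, the label $J$ cannot be independent of $Z$. For $j=1$, the signal is scalar and $Z$ is binary. ■

### A.5 Theorem 3

In this subsection $\zeta$ is standard normal and independent of the fair sign $Z$.

**Lemma A.6.** *Let $Y=aZ+b\zeta$ with $a\in\mathbb R$ and $b>0$, and put $\nu=\mathbb E|Y|$. Every event $B$ of probability $p\in(0,1)$ satisfies $\mathbb E[Y\mathbf 1_B]\le\nu\sqrt{p(1-p)}$. Equality holds only if $B=\{Y>0\}$ almost surely.*

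*Proof.* We first show that the even function $k(t)=\sqrt{\nu^2+t^2}-\mathbb E|Y-t|$ is positive for $t>0$. It satisfies $k(0)=k'(0)=0$, tends to $0$ at infinity, and has
$$k''(t)=\nu^2(\nu^2+t^2)^{-3/2}-2\rho(t),$$
where $\rho(t)\propto e^{-t^2/(2b^2)}\cosh(at/b^2)$ is the density of $Y$.

The function $w\mapsto\log\cosh\sqrt w$ is concave, because $\tanh(x)/x$ decreases on $(0,\infty)$. Hence $\log[2\rho(t)(\nu^2+t^2)^{3/2}/\nu^2]$ is strictly concave as a function of $t^2$, and it tends to $-\infty$. The set $\{t>0:k''(t)<0\}$ is therefore a bounded interval $(t_1,t_2)$. It is non-empty, since otherwise $k$ would be strictly increasing and could not tend to $0$. Moreover, $k''>0$ on $(0,t_1)$ and on $(t_2,\infty)$.

Strict convexity and the initial conditions give $k>0$ on $(0,t_1]$. Strict convexity and the limit at infinity give $k>0$ on $[t_2,\infty)$. Concavity then gives $k>0$ on $(t_1,t_2)$.

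For every real $t$, it follows that
$$\mathbb E[Y\mathbf 1_B]\le\mathbb E(Y-t)_++tp\le\tfrac12\sqrt{\nu^2+t^2}-\tfrac12t(1-2p).$$
At $t=\nu(1-2p)/(2\sqrt{p(1-p)})$, the right side equals $\nu\sqrt{p(1-p)}$. Equality in the second inequality requires $t=0$. Equality in the first then requires $B=\{Y>0\}$ almost surely. ■

*Step 1 (convexity).* Put $\psi(x)=\mathbb E|x+\zeta|$ and $e(x)=2\Phi(x)-1$, so that $\psi=xe+2\varphi$ and $\psi'=e$. Let $\chi(y)=\psi(\sqrt y)^2$. For $x>0$,
$$\chi'(x^2)=e^2+\frac{2\varphi e}{x},\qquad \frac{d}{dx}\chi'(x^2)=\frac{2\varphi}{x^2}\big[(x^2-1)e+2x\varphi\big].$$
The bracket vanishes at $0$ and has derivative $2xe>0$. Thus $\chi$ is strictly convex on $[0,\infty)$, with $\chi(0)=\chi'(0)=2/\pi$.

For $a\ge0$ and $b>0$ define
$$\Theta(a,b)=\big(\mathbb E|\sqrt a\,Z+\sqrt b\,\zeta|\big)^2=b\,\chi(a/b).$$
This is strictly increasing in $b$, since $\partial_s\mathbb E|x+s\zeta|=2\varphi(x/s)>0$. Strict convexity gives $\chi(y)>(2/\pi)(1+y)$ for $y>0$, so $(\mathbb E|S|)^2=\Theta(m^2,\sigma_s^2)>2v/\pi$. Jensen's inequality gives $(\mathbb E|S|)^2<v$. Hence $v<\lambda^*<\pi v/2$.

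*Step 2 (all optimisers).* The partition $\operatorname{sign}(S)$ has gain $(\mathbb E|S|)^2=2\lambda^*/\pi$. The sign partition along a leading nuisance eigenvector has gain $2\lambda/\pi$.

Let $\{B,B^c\}$ be optimal and put $p=P(B)$. Its gain is $\|\mathbb E[H\mathbf 1_B]\|^2/(p(1-p))>0$. Let $\theta=(\theta_s,\theta_n)$ be the unit vector along $\mathbb E[H\mathbf 1_B]$, and put $t=\theta_s^2$. The projection $\theta^\top H$ is not almost surely zero, so it has the form required by Lemma A.6. Therefore
$$\begin{aligned}G_2(H)&\le\Theta\big(tm^2,\ t\sigma_s^2+\theta_n^\top\Sigma_n\theta_n\big)\\ &\le\Theta\big(tm^2,\ t\sigma_s^2+(1-t)\lambda\big)\\ &\le t\,\Theta(m^2,\sigma_s^2)+(1-t)\,\Theta(0,\lambda)\\ &=\frac2\pi\big[t\lambda^*+(1-t)\lambda\big]\le\frac2\pi\max\{\lambda,\lambda^*\}.\end{aligned}$$
The third line is the convexity of $\chi$ at the points $m^2/\sigma_s^2$ and $0$, with weights proportional to $t\sigma_s^2$ and $(1-t)\lambda$. It is strict for $0<t<1$.

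One of the two candidate partitions attains the final bound, so equality holds throughout. Either $t=1$ and $\lambda\le\lambda^*$, or $t=0$, $\lambda\ge\lambda^*$ and $\theta_n$ is a leading eigenvector. In both cases Lemma A.6 gives $B=\{\theta^\top H>0\}$ almost surely. The stated errors follow from the law of $S$ given $Z$ and the independence of $\eta$ and $Z$. ■

### A.6 Corollary 1

*(i)* Apply Lemma A.6 with $a=0$ to the projections of $\eta$, as in Step 2 above. This gives $\Delta_2(\eta)=G_2(\eta)=2\lambda/\pi$. Parts (i) and (iv) of Theorem 2 give the two claims.

*(ii)* Let $2\le k\le K$. An optimal $(k-1)$-partition of $\eta$ has a cell of probability $p\ge1/(k-1)$. Let $Y$ be a leading principal coordinate of $\eta$, conditioned on that cell. Its density is at most $b=1/(p\sqrt{2\pi\lambda})$. If $y_0$ is a median of $Y$, then
$$\mathbb E|Y-y_0|\ge\int_0^\infty(1-2by)_+\,dy=\frac1{4b}.$$
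Splitting the cell at $y_0$ raises the gain by at least $p(\mathbb E|Y-y_0|)^2\ge\pi\lambda p^3/8$. Each ratio in (2) is an average of the increments $G_k(\eta)-G_{k-1}(\eta)$, so
$$\Delta_K(\eta)\ge\frac{\pi\lambda}{8(K-1)^3}.$$
Theorem 2(i) gives blindness.

For rank-one nuisance, the optimal $k$-point distortion is at most $C\lambda/k^2$ with $C$ absolute. This is the one-dimensional case of Zador's theorem for the normal law (Graf and Luschgy 2000, Theorem 6.2). Taking $j=\lfloor K/2\rfloor$ in (2) gives
$$\Delta_K(\eta)\le\frac{C\lambda}{\lceil K/2\rceil^2\lfloor K/2\rfloor}.$$
By Theorem 2(iv), blindness can therefore fail at a dose of order $K^3$.

*(iii)* A Gaussian vector is a factor signal. Apply Theorem 2(i) with the roles of $S$ and $\eta$ exchanged. ■
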